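# The smoothed number of Pareto optima has exact order $(n^2\phi/\log n)^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of the Pareto set governs the running time of many algorithms for multiobjective optimisation. Consider $n$ binary variables, one arbitrary objective, and $d$ linear objectives whose coefficients have quasiconcave densities bounded by $\phi$. The best known bound on the expected size is $O(n^{2d}\phi^d)$, and it is attained for $d=1$. We prove that it is not attained for any $d\ge2$: the true order is $(n^2\phi/\log n)^d$. For fixed $\phi$ this holds for arbitrary densities. We also find the exact order in the average case. In particular, a uniformly random knapsack instance has $\Theta(n^2/\log n)$ Pareto optima in expectation. The proofs start from the correspondence between sign changes of a perceptron's weights and vertices of the hypercube.

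## 1 Introduction

A problem with several objectives rarely has one best solution. Algorithms therefore often list the *Pareto optima*, the solutions that no other solution beats in every objective. A classical example is the knapsack algorithm of Nemhauser & Ullmann (1969). The list can be exponentially long, but in practice it tends to be short. Smoothed analysis explains this by letting an adversary design the instance and then perturbing its coefficients (see Röglin, 2020).

With one arbitrary and one perturbed objective, the expected size is $O(n^2\phi)$ (Beier et al., 2007), and $\Omega(n^2)$ occurs (Beier & Vöcking, 2004). For $d$ perturbed objectives, Röglin & Teng (2009) gave the first polynomial bound. Moitra & O'Donnell (2012) improved it to $O(n^{2d}\phi^{d(d+1)/2})$, and Brunsch & Röglin (2015) to $O(n^{2d}\phi^d)$ for quasiconcave densities. Brunsch et al. (2014) proved the lower bounds $\Omega(n^{d-1.5}\phi^d)$ in the smoothed model and $\Omega(n^d)$ for $d+1$ random objectives on the full hypercube.

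These results leave two gaps. Firstly, the order of the smoothed number is open for every $d\ge2$. Secondly, the order in the average case is open even for two objectives. Goyal & Rademacher (2011) single out the gap between $n^d$ and $n^{2d}$ in their conclusion.

Our starting point comes from the study of neural networks. Mingard et al. (2019) showed that the number of inputs in $\{0,1\}^n$ accepted by a symmetric random perceptron with no bias term is uniformly distributed. A statistical form of this law is due to Hartigan (1969). Mingard et al. identify each sign pattern of the weights with a vertex of the hypercube, so that the number of accepted inputs becomes the rank of that vertex. We call this *re-rooting*.

With several objectives, re-rooting turns the solutions that dominate a vertex into the inputs accepted by a conjunction of perceptrons. Goyal & Rademacher (2011) used this symmetry for their lower bound. We also apply it to asymmetric weights, where it makes the optimality of each solution a decreasing event in all the weights.

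## 2 Summary of key results

1. In Section 4 we improve the upper bound of Brunsch & Röglin by a factor $\log^d n$ for every $d\ge2$. This is the main result.
2. In Section 5.2 we match this bound. For $d\ge2$ and $1/2\le\phi\le2^{\lfloor n/4d\rfloor}$, the smoothed number for quasiconcave densities is
$$\Theta_d\big((n^2\phi/\log n)^d\big).$$
For arbitrary densities and fixed $\phi$ it is $\Theta_{d,\phi}((n^2/\log n)^d)$.
3. In Section 5.1 we show that $d+1$ uniformly random objectives on $\{0,1\}^n$ give $\Theta_d((n^2/\log n)^d)$ optima in expectation, for every $d\ge1$. The same holds for random knapsack instances, so the Nemhauser–Ullmann algorithm takes expected time $\Theta(n^3/\log n)$ on them.

## 3 Definitions, Terminology, and Notation

We identify points of $\{0,1\}^n$ with subsets of $[n]$. Vectors are compared coordinatewise, logarithms are natural, and $n\ge2$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

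**Definition 3.1 (Instances).** An instance consists of a set $S\subseteq\{0,1\}^n$ and a random matrix $W$ with rows $w^k$ and columns $w_1,\dots,w_n$. The entries are independent, and each has a density $f:[-1,1]\to[0,\phi]$. There are two kinds, each with $d+1$ objectives.

- In an *ordered* instance, $W$ has $d$ rows and $S$ has a fixed total order, which represents the arbitrary objective. The *rivals* of $x$ are the earlier solutions.
- In a *fully perturbed* instance, $W$ has $d+1$ rows. The rivals of $x$ are all other solutions.

A solution $x$ is *optimal* if no rival $y$ has $Wy\ge Wx$. We write $E_x$ for this event and $N$ for the number of optimal solutions. The *smoothed number* is the supremum of $\mathbb EN$ over ordered instances.

Almost surely every row has $2^n$ distinct subset sums. Breaking ties in the arbitrary objective therefore cannot lower the count, and a total order loses no generality.

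**Definition 3.2 (Regularity).** An instance is *$B$-regular* if each of its densities satisfies
$$\sum_{m\in\mathbb Z}\ \sup_{[m/\phi,\,(m+1)/\phi]}f\le B\phi .$$

Necessarily $B\ge1$, and every instance is $(2\phi+2)$-regular. Quasiconcave (that is, unimodal) densities are $4$-regular. Indeed, the three intervals around the mode contribute at most $3\phi$. On any other interval, the supremum is at most $\phi$ times the mass of the next interval towards the mode.

**Definition 3.3 (Re-rooting).** The matrix $W$ *re-rooted at $x$* has columns $v_i=(1-2x_i)w_i$. With $v(\delta)=\sum_{i\in\delta}v_i$, we have
$$W(y-x)=v(x\triangle y).\tag{1}$$

Re-rooting preserves independence, $\phi$ and $B$. By (1), $E_x$ is a decreasing event in the re-rooted entries. For a single row, (1) gives the rank identity of Mingard et al. (2019).

**Definition 3.4.** $N^*$ is the largest value of $\mathbb EN$ obtained by replacing $S$ with one of its subsets.

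## 4 Spacing of optima in perturbed instances

Each objective ranges over an interval of length at most $n$. Our aim is to show that a constant fraction of the optima can be counted as if they were spaced $(\log n)/(n\phi)$ apart.

### 4.1 Most optima are robust

Put $\varepsilon=1/(8(d+1)n\phi)$. Call $x$ *robust* if it is still optimal after every re-rooted entry is raised by $\varepsilon$. For a robust $x$, a rival $y$ and $s>0$, identity (1) gives
$$W(y-x)\ge-s\mathbf 1\quad\Longrightarrow\quad|x\triangle y|<s/\varepsilon.\tag{2}$$

**Lemma 4.1.** *The expected number of optimal solutions that are not robust is at most $N^*/4$.* See Appendix A for the proof.

By (2), the objective vectors of two robust solutions are more than $\varepsilon$ apart in $\ell_\infty$. Applying the lemma to a subset that attains $N^*$, we find that every ordered instance satisfies
$$\mathbb EN\le N^*\le\tfrac43(n/\varepsilon+1)^d\le C(n^2\phi)^d.\tag{3}$$

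### 4.2 Sparse inputs rarely form a corner

By (2), close robust optima differ in few variables. The next lemma limits how often this happens. It needs two perturbed rows, which is why $d=1$ is exceptional.

Fix two rows, and write $g,u$ for their re-rooted versions. An *apex* of a family of sets is a member $\delta$ such that no other member is at least as large in both $g$ and $u$.

**Lemma 4.2.** *Let $1\le K\le(\log n)/48$ and $1\le\rho\le n$. For each $x\in S$, let $\mathcal D_x$ be a family of subsets of $[n]$, which may depend on the other rows. Let $A_x$ be the event that $\mathcal D_x$ has an apex $\delta$ with*
$$K/2\le|\delta|\le K,\qquad |g(\delta)|,\,|u(\delta)|\le\rho/(n\phi).$$
*If the instance is $B$-regular, then*
$$\sum_{x\in S}P(E_x\cap A_x)\le CB^4(\rho/K)^2\,n^{-1/(32K)}N^*.$$

*Proof sketch.* Remove one element of $\delta$ and treat its weights as a random test point. This point must land near an apex of a staircase formed by the remaining weights, so it suffices to count the steps of that staircase. The share of the staircase that uses a variable is monotone in its weight. The derivative of this share counts the steps at which the variable leaves, which bounds the steps that exchange rarely used variables. There are few ways to exchange commonly used variables, and it is unlikely that any of them gives a very short step. Appendix B has the full proof.

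### 4.3 The upper bounds

**Theorem 4.3.** *For $d\ge2$, every $B$-regular ordered instance satisfies*
$$\mathbb EN\le C\left(\frac{n^2\phi\log(2B)}{\log n}\right)^d.$$

**Theorem 4.4.** *The same bound holds for $B$-regular fully perturbed instances, for every $d\ge1$.*

A nearby rival need not give an apex, because a distant rival may hide it. Appendix C bounds such configurations by a deterministic packing argument and proves both theorems.

## 5 Matching lower bounds

### 5.1 Uniformly random objectives

We consider two fully perturbed instances with $S=\{0,1\}^n$. In the *cube model*, all entries are uniform on $[-1,1]$. In the *knapsack model*, one row of negated weights is uniform on $[-1,0]$, and $d$ rows of profits are uniform on $[0,1]$.

**Theorem 5.1.** *In both models, $\mathbb EN=\Theta_d((n^2/\log n)^d)$ for every $d\ge1$.*

*Proof sketch.* The upper bound is Theorem 4.4. For the lower bound, re-rooting reduces the problem to the probability that the origin is optimal. We tilt the weights so that the origin is nearly best for one positive combination of the objectives, and tune the tilt so that the expected number of dominating solutions is below one. We then integrate over combinations. Appendix D has the full proof.

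The Nemhauser–Ullmann algorithm takes unit-cost time proportional to the total size of the Pareto sets of all prefixes of the items. With $d=1$, this gives the expected time $\Theta(n^3/\log n)$.

By (1), the theorem also says that a conjunction of $d+1$ bias-free perceptrons with independent weights uniform on $[-1,1]$ computes the zero function with probability $\Theta_d(2^{-n}(n^2/\log n)^d)$. For one perceptron, Mingard et al. (2019) found exactly $2^{-n}$.

### 5.2 Effect of $\phi$ (the density bound)

**Theorem 5.2.** *For $d\ge1$ and $1/2\le\phi\le2^{\lfloor n/4d\rfloor}$, there is an ordered instance with entries uniform on intervals and $\mathbb EN\ge c(n^2\phi/\log n)^d$.* See Appendix E for the proof.

Some exponential restriction on $\phi$ is necessary, since $N\le2^n$. Theorem 5.2 and Theorem 4.3, with $B=4$ or $B=2\phi+2$, give item 2 of Section 2.

## 6 Discussion and future work

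An adversarial order can produce $n^2$ optima against one perturbed objective. As soon as two objectives are perturbed, a factor $\log n$ is lost in each of the $d$ directions. For fixed $\phi$, no choice of $S$, order or densities then beats the uniformly random hypercube by more than a constant factor.

Two questions remain. We have not determined the leading constants. Also, for densities that are not quasiconcave and $\phi\to\infty$, our bounds differ by a factor of order $\min(\log\phi,\log n)^d$. Removing $B$ from Lemma 4.2 would close this gap.

## A Proof of robustness

For $J\subseteq[n]$, let $E_x^J$ be the event that no rival $y$ agreeing with $x$ on $J$ has $Wy\ge Wx$. This event contains $E_x$, grows with $J$, and does not involve the columns in $J$. Splitting $S$ according to the values on $J$ gives
$$\sum_{x\in S}P(E_x^J)\le2^{|J|}N^*.\tag{4}$$

The following argument is modelled on the isolation lemma (Mulmuley et al., 1987; Beier & Vöcking, 2006; Ta-Shma, 2015).

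*Proof of Lemma 4.1.* Re-root at $x$, and raise the entries by $\varepsilon$ one at a time in a fixed order. If $x$ is optimal but not robust, it loses optimality at some step. Suppose this step concerns an entry in column $i$.

Given all other entries, monotonicity confines this entry to an interval of length $\varepsilon$. Moreover $E_x^{\{i\}}$ holds for the original matrix, and this event does not involve the entry. So the step contributes probability at most $\varepsilon\phi P(E_x^{\{i\}})$. Summing over steps and over $x$ gives at most $(d+1)n\varepsilon\phi\cdot2N^*=N^*/4$. ∎

## B Proof of the corner estimate

Multiply $g$ and $u$ by $\phi$. Their entries now have densities at most $1$, and for each density the suprema over the intervals $[m,m+1]$ sum to at most $B$. In this appendix $v=(g,u)$, and $\mathbb E_j$ integrates over $v_j$ only.

**Lemma B.1.** *Let $1\le K\le(\log n)/48$. Fix a family $\mathcal F$ of sets of size at most $K$, and a square $Q=I_g\times I_u$ of side $3$. Let $\nu$ be the number of apexes $y$ of $\mathcal F$ with $v(y)\in Q$. There are random variables $X_j\ge0$, for $j\in\bigcup\mathcal F$, such that almost surely*
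$$\min(\nu,n)\le7n^{3/4}+\sum_jX_j,\qquad \mathbb E_jX_j\le\frac6Kn^{-1/(32K)}+8B^2n^{-1/4}.$$

*Proof.* List the apexes by increasing $u$, and hence decreasing $g$. Those in $Q$ are consecutive. A *step* is a pair $(y,y^+)$ of consecutive apexes in $Q$. It is *long* if $\|v(y^+)-v(y)\|_\infty>n^{-3/4}$. There are at most $6n^{3/4}$ long steps.

**Shares.** Let $F(t)$ maximise $g(y)$ over $y\in\mathcal F$ with $u(y)\ge t$. Put $F(t)=\emptyset$ if there is no such $y$. Define
$$p_j=\tfrac13\,\big|\{t\in I_u:j\in F(t)\}\big|,$$
and define $q_j$ in the same way with $g$ and $u$ exchanged. Both lie in $[0,1]$. Let $a_j$ count the steps with $j\in y\setminus y^+$, and $b_j$ those with $j\in y^+\setminus y$.

The share $p_j$ is nondecreasing in $u_j$, because raising $u_j$ only makes further sets containing $j$ feasible. For all but finitely many values of $u_j$, a small increase preserves the list of apexes. At each step counted by $a_j$, the function $F$ switches from $y$ to $y^+$ at $t=u(y)$, and this point moves at unit speed. Hence $\partial p_j/\partial u_j\ge a_j/3$ almost everywhere. Also $p_j>0$ almost everywhere that $a_j>0$.

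Read $a_jp_j^{-1/2}$ as $0$ when $a_j=0$. Since $\sqrt{p_j}$ is monotone with values in $[0,1]$,
$$\mathbb E_j\big[a_jp_j^{-1/2}\big]\le6\,\mathbb E_{g_j}\!\int\frac{\partial\sqrt{p_j}}{\partial u_j}\,du_j\le6.\tag{5}$$
By symmetry, $\mathbb E_j[b_jq_j^{-1/2}]\le6$.

**Rare steps.** Call a step *rare* if
$$\prod_{j\in y\setminus y^+}p_j\prod_{j\in y^+\setminus y}q_j\le n^{-1/8}.$$
Put $m=|y\triangle y^+|\le2K$. For a rare step, the AM–GM inequality gives
$$\sum_{j\in y\setminus y^+}p_j^{-1/2}+\sum_{j\in y^+\setminus y}q_j^{-1/2}\ge m\,n^{1/(16m)}\ge2K\,n^{1/(32K)}.$$
The last inequality holds because $m\,n^{1/(16m)}$ decreases for $m\le(\log n)/16$. So the number of rare steps is at most $\sum_jY_j$, where
$$Y_j=\frac{n^{-1/(32K)}}{2K}\big(a_jp_j^{-1/2}+b_jq_j^{-1/2}\big).$$

**The remaining steps.** Let $H_j$ be the event that some step with $j\in y\triangle y^+$ is neither long nor rare. Fix all $v_l$ with $l\ne j$, and restrict $v_j$ to a unit grid square $U$.

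Let $F^0$ and $F^1$ be the analogues of $F$ for the families $\{y\in\mathcal F:j\notin y\}$ and $\{y\setminus\{j\}:j\in y\in\mathcal F\}$. Neither depends on $v_j$. The set $F(t)\setminus\{j\}$ equals $F^0(t)$ or $F^1(t-u_j)$. For $t\in I_u$, the number $t-u_j$ lies in an interval $I'$ of length $4$ determined by $U$. So for $l\ne j$,
$$p_l\le\bar p_l:=\tfrac13\big|\{t\in I_u:l\in F^0(t)\}\big|+\tfrac13\big|\{t\in I':l\in F^1(t)\}\big|.$$
The numbers $\bar p_l$ do not depend on $v_j\in U$, and their sum is at most $3K$. Define $\bar q_l$ in the same way.

A step witnessing $H_j$ gives sets $Z=y\setminus(y^+\cup\{j\})$ and $Z^+=y^+\setminus(y\cup\{j\})$ with
$$\prod_{l\in Z}\bar p_l\prod_{l\in Z^+}\bar q_l>n^{-1/8}.$$
Summed over all pairs of sets, these products total at most $e^{6K}\le n^{1/8}$. So $(Z,Z^+)$ belongs to a list of at most $n^{1/4}$ pairs that does not depend on $v_j\in U$.

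Since the step is not long, $v_j$ lies within $n^{-3/4}$ of $\pm(v(Z^+)-v(Z))$. This confines $v_j$ to a region of area at most $8n^{-5/4}$. Multiplying by the supremum of the density on $U$ and summing over $U$ gives $\mathbb E_j\mathbf 1_{H_j}\le8B^2n^{-5/4}$.

There are $\max(\nu-1,0)$ steps, so $X_j=Y_j+n\mathbf 1_{H_j}$ has the required properties. ∎

*Proof of Lemma 4.2.* Put $R=\rho/n\in[1/n,1]$ and
$$\mathcal F_{x,i}=\{\delta\setminus\{i\}:i\in\delta\in\mathcal D_x,\ |\delta|\le K\}.$$
Let $A_{x,i}$ be the event that $\|v(y)+v_i\|_\infty\le R$ for some apex $y$ of $\mathcal F_{x,i}$. If $A_x$ holds, then $A_{x,i}$ holds for at least $K/2$ indices. Hence
$$P(E_x\cap A_x)\le\frac2K\sum_iP\big(E_x^{\{i\}}\cap A_{x,i}\big).\tag{6}$$

Fix $i$. For a unit grid square $U$, let $\nu_{x,U}$ count the apexes of $\mathcal F_{x,i}$ in the concentric square of side $3$. Their $R$-neighbourhood has area at most $4R^2\nu_{x,U}$. They lie on a monotone curve, so they meet at most $C/R\le Cn$ cells of a grid of mesh $R$. The area is therefore at most $CR^2\min(\nu_{x,U},n)$.

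Let $M(U)$ be the supremum on $U$ of the density of $-v_i$, maximised over the two values of $x_i$. Then $\sum_UM(U)\le2B^2$. Integrating over $v_i$ gives
$$P\big(E_x^{\{i\}}\cap A_{x,i}\big)\le CR^2\sum_UM(U)\,\mathbb E\big[\mathbf 1_{E_x^{\{i\}}}\min(\nu_{x,U},n)\big].\tag{7}$$

Condition on the other rows and apply Lemma B.1. In the term containing $X_j$, enlarge $E_x^{\{i\}}$ to $E_x^{\{i,j\}}$, which does not involve $v_j$. By (4) and $Kn^{-1/4}\le Cn^{-1/(32K)}$,
$$\sum_x\mathbb E\big[\mathbf 1_{E_x^{\{i\}}}\min(\nu_{x,U},n)\big]\le CB^2\,\frac nK\,n^{-1/(32K)}N^*.$$
Substituting this into (7) and then (6) proves the lemma. ∎

## C Proof of the upper bounds

**Proof strategy.** We sort the robust solutions by how nearly they are dominated. At each small scale, all but a few of them produce an apex as in Lemma 4.2.

Replace $S$ by a subset with $\mathbb EN=N^*$. Put
$$K_0=\frac{\log n}{\Lambda\log(2B)},$$
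where $\Lambda=\Lambda(d)\ge2048$ is chosen below. Then $8K_0\le(\log n)/48$. If $K_0<1$, or if $n$ is bounded in terms of $d$, both theorems follow from (3). For a fully perturbed instance, first condition on one row. So assume that $K_0\ge1$ and that $n$ is large.

*Proof of Theorem 4.3.* For a robust $x$, let $\gamma(x)$ be the least $\gamma$ such that some earlier $y$ has $W(y-x)\ge-\gamma\mathbf 1$. For the first solution put $\gamma(x)=\infty$. By (2), $\gamma(x)>\varepsilon$.

A cube of side $s$ contains the objective vector of at most one solution with $\gamma>s$. So at most $(2n/(K_0\varepsilon))^d$ robust solutions have $\gamma>K_0\varepsilon$. Every other robust solution belongs to a *class* $K\in\{1,2,4,\dots\}$ with $K\le K_0$, defined by
$$s<\gamma(x)\le2s,\qquad s=K\varepsilon .$$

Fix a class $K$, and set
$$h=2K_0/K,\qquad R_1=sh^{d+1},\qquad R=(2d)^LR_1,$$
where $L$ is the least integer with $(1-(2d)^{-d})^L\le h^{-d-1}$. Since $h\ge2$, we have $R\le sh^D$ for some $D=D(d)$. Put $\rho=Kh^D$. For large $n$ we have $1\le\rho\le n$ and $R\le\rho/(n\phi)\le n$. We split the class into three groups.

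**Enclosed solutions.** Call $x$ *enclosed* if, for every $k$, some earlier $y$ has
$$W(y-x)\ge-R_1\mathbf 1\quad\text{and}\quad w^k(y-x)>R.$$
Take a cube whose side lies between $2dR_1$ and $R$, and divide it into $(2d)^d$ equal subcubes. We claim that some subcube contains no enclosed solution.

Index the coordinates by $\mathbb Z_d$ and the subcubes by $\{0,\dots,2d-1\}^d$. For $k\in\mathbb Z_d$, consider the subcube $q^k$ with $q^k_m=2((m-k)\bmod d)$. Then $q^{k+1}_m=q^k_m-2$ for $m\ne k$.

Suppose each $q^k$ contains an enclosed solution $x^k$. Going round the cycle, some $x^k$ is earlier than $x^{k+1}$. Let $y$ be the witness for $x^k$ in direction $k$. Then
$$w^ky>w^kx^k+R\ge w^kx^{k+1},\qquad w^my\ge w^mx^k-R_1\ge w^mx^{k+1}\quad(m\ne k).$$
This contradicts the optimality of $x^{k+1}$ and proves the claim.

Apply the claim at $L$ successive scales. In any cube of side $R$, enclosed solutions occupy at most a fraction $h^{-d-1}$ of the subcubes of side $R_1$. Each such subcube holds at most $(2R_1/s)^d$ members of the class. So the class has at most $(4n/s)^dh^{-d-1}$ enclosed members.

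**Leaders.** A *far rival in direction $l$* of $x$ is an earlier $y$ with
$$W(y-x)\ge-2s\mathbf 1\quad\text{and}\quad w^l(y-x)>R.$$
For each $l$, tile space with boxes of side $R_1$ in direction $l$ and side $s$ in the other directions. In each box, consider the members of the class that have a far rival in direction $l$, and call the earliest a *leader*. There are at most $C(n/s)^dh^{-d-1}$ leaders.

**All other members.** Let $x$ be neither enclosed nor a leader. There is a direction $k$ such that every earlier $y$ satisfies
$$W(y-x)\ge-R_1\mathbf 1\quad\Longrightarrow\quad w^k(y-x)\le R.\tag{8}$$
Choose any $l\ne k$. For $a\in\{s,2s\}$, put
$$\mathcal D_x^{k,l,a}=\{x\triangle y:\ y\text{ earlier than }x,\ |x\triangle y|\le5K,\ w^m(y-x)\ge-a\text{ for all }m\ne k,l\}.$$
We claim that one of these two families has an apex, for rows $k$ and $l$, with both coordinates in $[-R,R]$.

*Case 1: $x$ has no far rival in direction $l$.* Some earlier $y_0$ has $W(y_0-x)\ge-2s\mathbf 1$. By (2), $x\triangle y_0\in\mathcal D_x^{k,l,2s}$. Take an apex $x\triangle y$ that is at least as large in rows $k$ and $l$. Then $W(y-x)\ge-2s\mathbf 1$. Its $k$-th coordinate is at most $R$ by (8). Its $l$-th coordinate is at most $R$ by the assumption of this case.

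*Case 2: $x$ has a far rival in direction $l$.* Since $x$ is not a leader, its box contains an earlier member $x'$ of the class with a far rival $y'$ in direction $l$. Then $y'$ is earlier than $x$, and $W(y'-x)\ge-3s\mathbf 1$. By (2), $|x\triangle y'|<3K$ and $|x'\triangle y'|<2K$. Hence $x\triangle x'\in\mathcal D_x^{k,l,s}$.

Take an apex $x\triangle y$ that is at least as large in rows $k$ and $l$. Then $w^m(y-x)\ge-s$ for all $m\ne l$, and $w^l(y-x)\ge-R_1$. Since $\gamma(x)>s$, we must have $w^l(y-x)<-s$. Finally, (8) gives $w^k(y-x)\le R$. This proves the claim.

**Summing over the classes.** The apex has size between $K'/2$ and $K'$ for some power of two $K'\le8K$. For each fixed choice of $(k,l,a)$, the family $\mathcal D_x^{k,l,a}$ does not depend on rows $k$ and $l$. So Lemma 4.2 applies, with $K'$ in place of $K$.

Put $t=K_0/K'\ge1/8$. Then $\rho/K'\le t(16t)^D$ and $n^{-1/(32K')}=(2B)^{-\Lambda t/32}$. Each $K'$ arises from at most $16t$ classes. Over all classes, the expected size of the third group is therefore at most
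$$CN^*\sum_tB^4t^{2D+3}(2B)^{-\Lambda t/32}\le CN^*\sum_tt^{2D+3}2^{-\Lambda t/64}.\tag{9}$$
Here $t$ runs through a geometric progression of ratio $2$ in $[1/8,\infty)$, and $C,D$ do not depend on $\Lambda$. Choose $\Lambda$ so large that (9) is at most $N^*/4$.

Enclosed solutions and leaders together number at most
$$\sum_KC\Big(\frac n{K\varepsilon}\Big)^d\Big(\frac K{K_0}\Big)^{d+1}\le C\Big(\frac n{K_0\varepsilon}\Big)^d.$$
With Lemma 4.1, we obtain $N^*\le N^*/2+C(n/(K_0\varepsilon))^d$, which is the theorem. ∎

*Proof of Theorem 4.4.* For $d\ge2$, condition on one row and use Theorem 4.3.

Let $d=1$ and $s=K_0\varepsilon$. Suppose a robust $x$ has another optimal solution $y$ with $\|W(y-x)\|_\infty\le s$. By (2), $|x\triangle y|<K_0$. Also, $x\triangle y$ is an apex of the deterministic family $\{x\triangle y':y'\in S\setminus\{x\}\}$. Apply Lemma 4.2 with $\rho=K_0$ and sum over sizes as in (9). For large $\Lambda$, the expected number of such $x$ is at most $N^*/4$.

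The remaining robust solutions are more than $s$ apart on a monotone curve of $\ell_1$-length at most $2n$. Hence $N^*\le N^*/2+2n/s+1$. ∎

## D Proof of the average-case lower bound

**Proof strategy.** Under the tilt below, about $\log n$ columns are nearly neutral for a combined objective. Such a core of items also underlies the integrality-gap bounds of Lueker (1982) and Dyer & Frieze (1989). To avoid overcounting, we attach each solution to one combination of the objectives.

We use two published facts.

- *Berry–Esseen.* For a sum of independent real variables with total variance $\sigma^2$, the distribution function differs from that of the matching Gaussian by at most $C\sigma^{-3}$ times the sum of the third absolute central moments.
- *Bobkov & Chistyakov (2014).* A sum of $m$ independent vectors in $\mathbb R^d$, each with density at most $M$, has density at most $CMm^{-d/2}$.

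*Proof of the lower bound in Theorem 5.1.* Since $N\ge1$, we may take $n$ large. By (1), negating a column only translates the set of objective vectors. We may therefore multiply the columns by independent random signs, which makes their law symmetric.

**Coordinates.** Write $w_i=(w_{0i},z_i)$ with $z_i\in\mathbb R^d$. In the knapsack model, row $0$ holds the negated weights. For $\theta\in\Gamma=[\frac1{4d},\frac1{2d}]^d$, put $r_i=w_{0i}+\langle\theta,z_i\rangle$.

The pair $(r_i,z_i)$ is uniform on a set whose volume does not depend on $\theta$. Its section at height $r$ differs by measure at most $C|r|$ from a fixed symmetric set. That set is $[-1,1]^d$ in the cube model and $[0,1]^d\cup[-1,0]^d$ in the knapsack model. Hence, uniformly in $\theta\in\Gamma$:

- $r_i$ has an even density $f(r)=a+O(|r|)$, where $a>0$ does not depend on $\theta$;
- given $r_i$, the vector $z_i$ has mean $O(|r_i|)$, and it has density at most $C$ if $|r_i|\le c$.

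**Anchors.** Let $\beta=n/\kappa$, with $\kappa\asymp\log n$ to be chosen. For $\theta\in\mathbb R^d$, define the convex function
$$\Phi_x(\theta)=\sum_i\log\Big(1+e^{\beta(1-2x_i)(w_{0i}+\langle\theta,z_i\rangle)}\Big).$$
Let $\tau=C_1/(\beta\sqrt\kappa)$, with $C_1$ chosen below. Say that $x$ is *anchored at $\theta$* if $\Phi_x$ has a unique minimiser and this minimiser lies within distance $\tau$ of $\theta$. Each $x$ is anchored on a set of measure at most $(2\tau)^d$.

Let $G_\theta$ be the event that $0$ is optimal and anchored at $\theta$. Re-rooting now preserves the law of $W$, so
$$\mathbb EN\ge(2\tau)^{-d}\int_\Gamma2^nP(G_\theta)\,d\theta.\tag{10}$$

**The tilt.** Fix $\theta\in\Gamma$ and write $\Phi=\Phi_0(\theta)$. Put $d\tilde P=2^ne^{-\Phi}\,dP$. This is a probability measure because $f$ is even. Under $\tilde P$ the columns are independent, $r_i$ has density $2f(r)/(1+e^{\beta r})$, and the law of $z_i$ given $r_i$ is unchanged. We have
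$$2^nP(G_\theta)=\tilde{\mathbb E}\big[e^\Phi\mathbf 1_{G_\theta}\big].\tag{11}$$
For $m=1,2,3$,
$$\tilde{\mathbb E}\log^m(1+e^{\beta r_i})=\frac{\mu_m}\beta+O(\beta^{-2}),\qquad\mu_m=2a\int_{\mathbb R}\frac{\log^m(1+e^t)}{1+e^t}\,dt.$$
So $\Phi$ has mean $\mu_1\kappa+o(1)$ and variance $(\mu_2+o(1))\kappa$, and the third absolute central moments of its terms sum to $O(\kappa)$. By Berry–Esseen, there is a constant $C_2$ such that
$$\tilde P\big(|\Phi-\mu_1\kappa|\le C_2\big)\ge2\kappa^{-1/2}.\tag{12}$$
For a small constant $\alpha>0$, choose $\kappa$ so that
$$e^{\mu_1\kappa}=\alpha\,\beta^d\kappa^{(d+1)/2}.\tag{13}$$
For large $n$, continuity gives a solution between $d\log n/(2\mu_1)$ and $2d\log n/\mu_1$.

**Typical values of $r$.** Put $p_i=e^{\beta r_i}/(1+e^{\beta r_i})$ and $I=\{i:1\le|\beta r_i|\le2\}$. Both $|I|$ and $\sum_ip_i$ are sums of independent $[0,1]$-valued variables, with means of order $\kappa$. Also $\tilde P(\max_i r_i>n^{-1/2})\le2ne^{-\beta/\sqrt n}$. By Chebyshev's inequality and (12), with $\tilde P$-probability at least $\kappa^{-1/2}$ we have
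$$|\Phi-\mu_1\kappa|\le C_2,\qquad|I|\ge c\kappa,\qquad\sum_ip_i\le C\kappa,\qquad\max_ir_i\le n^{-1/2}.\tag{14}$$
Condition on any such $r$. The $z_i$ remain independent. We show that $G_\theta$ has conditional probability at least $1/2$.

**Optimality.** If a nonempty $y$ has $Wy\ge0$, then $r(y)\ge0$ and $z(y)\in[0,4d\,r(y)]^d$. A nonempty $y$ with $r(y)\ge0$ contains an index with $0\le r_i\le n^{-1/2}$, so $z(y)$ has density at most $C$. If $|y\cap I|\ge|I|/20$, its density is at most $C\kappa^{-d/2}$ by the Bobkov–Chistyakov bound.

Let the random set $Y$ contain each $i$ independently with probability $p_i$. Then $\Pr(Y=y)=e^{\beta r(y)-\Phi}$. Put $\psi(t)=t^de^{-t}\mathbf 1_{t\ge0}$. The expected number of nonempty $y$ with $Wy\ge0$ is at most
$$Ce^\Phi\beta^{-d}\Big(\kappa^{-d/2}\,\mathbb E\,\psi(\beta r(Y))+\Pr\big(|Y\cap I|<|I|/20\big)\Big).$$
For $i\in I$ we have $p_i\in[0.1,0.9]$. By Hoeffding's inequality, the last probability is at most $e^{-c\kappa}$. Berry–Esseen, applied to the terms in $I$, shows that $\beta r(Y)$ lies in any given unit interval with probability at most $C\kappa^{-1/2}$. Hence $\mathbb E\,\psi(\beta r(Y))\le C\kappa^{-1/2}$.

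By (13) and (14), the expected number is at most $C\alpha$, with $C$ independent of $\alpha$. Choose $\alpha$ so that this is at most $1/4$.

**Anchoring.** We have $\nabla\Phi_0(\theta)=\beta\sum_ip_iz_i$. By (14), an index with $|r_i|>n^{-1/2}$ has $p_i\le e^{-\beta/\sqrt n}$. So $\sum_ip_iz_i$ has mean $O(\sum_ip_i|r_i|)=o(1)$ and total variance $O(\kappa)$. With probability at least $7/8$, therefore, $|\nabla\Phi_0(\theta)|\le C_3\beta\sqrt\kappa$.

On the ball of radius $1/(\beta\sqrt d)$ about $\theta$, the Hessian of $\Phi_0$ is at least $c\beta^2\sum_{i\in I}z_iz_i^{\mathsf T}$. For $i\in I$, the density bound gives $\mathbb Ez_iz_i^{\mathsf T}\succeq c\,\mathrm{Id}$. Apply Chebyshev's inequality to each entry. With probability $1-O(1/\kappa)$, the Hessian is at least $c_4\beta^2\kappa\,\mathrm{Id}$ throughout the ball.

Take $C_1=3C_3/c_4$. For large $n$, the sphere of radius $\tau$ about $\theta$ lies in this ball. When both events hold, Taylor's formula gives $\Phi_0>\Phi_0(\theta)$ on that sphere. Since $\Phi_0$ is convex, and strictly convex inside the sphere, it has a unique minimiser, which lies inside. Thus $G_\theta$ has conditional probability at least $1-\frac14-\frac18-o(1)\ge\frac12$.

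**Conclusion.** Equations (11), (13) and (14) give
$$2^nP(G_\theta)\ge\tfrac12\kappa^{-1/2}e^{\mu_1\kappa-C_2}\ge c\,\beta^d\kappa^{d/2}.$$
By (10), $\mathbb EN\ge c(\beta^2\kappa)^d=c(n^2/\kappa)^d\ge c(n^2/\log n)^d$. ∎

## E Dependence on $\phi$

We place translated copies of a small instance side by side, following the cloning idea of Brunsch et al. (2014).

*Proof of Theorem 5.2.* We may take $n$ large. In the cube model, fix row $0$ at a generic value for which the conditional expectation of $N$ is at least its mean. This gives an ordered instance with $\mathbb EN\ge c(n^2/\log n)^d$, which settles the case $\phi\le1$.

For $\phi>1$, let each entry be uniform on an interval of length $1/\phi$ about a chosen centre. The first $\lfloor n/2\rfloor$ columns have centre $0$ and carry a scaled copy of the instance above, on $\lfloor n/2\rfloor$ variables. Put $b=\lfloor n/4d\rfloor$. For each $k\le d$, take $b$ columns with centre $e_k/2$, and $b$ columns with centres $2^{-1}e_k,\dots,2^{-b}e_k$. Any remaining variables are fixed at $0$.

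Let $\Delta$ be the least multiple of $2^{-b}$ exceeding $n/\phi$. Since $\phi\le2^b$, we have $\Delta\le2n/\phi$. For each $\zeta\in(\Delta\mathbb Z)^d\cap[0,b/2]^d$, choose a set $y_\zeta$ of the additional columns whose centres sum to $\zeta$. There are at least $(b/(2\Delta))^d\ge c\phi^d$ such points.

Let $S$ consist of all pairs $(x,y_\zeta)$. Order them by increasing lexicographic order of $\zeta$, and then by the order of $x$ in the small instance.

The objective vector of $(x,y_\zeta)$ lies within $n/(2\phi)<\Delta/2$ of $\zeta$ in each coordinate. An earlier solution with $\zeta'\ne\zeta$ has $\zeta'_k\le\zeta_k-\Delta$ for some $k$, so it cannot dominate $(x,y_\zeta)$. Hence $(x,y_\zeta)$ is optimal whenever $x$ is optimal in the small instance. This gives $\mathbb EN\ge c\phi^d(n^2/\log n)^d$. ∎
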